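# A Parameter-Robust Iteration Method for Time-Periodic Eddy Current Optimal Control with Interior Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Li, Shao and Li for the three-block splitting (TBS) iteration assumes that the state is observed everywhere, and its factor depends on the parameters. We allow observation on a subdomain. For lowest-order edge elements in two and three dimensions, we construct a splitting iteration whose convergence factor stays away from one uniformly in the mesh size, the cost parameter $\beta\in(0,1]$, the frequency and the elliptic regularization. The conductivity must lie between positive constants. The observation region must be a simply connected Lipschitz polytope, compactly contained in a convex part of the domain on which the mesh is quasi-uniform and the reluctivity is Lipschitz; the mesh must resolve both sets. Full observation on a convex domain is also covered. An associated preconditioner gives the same uniformity for MINRES, with a fixed number of exact solves per step, all with real symmetric positive definite mass or second-order matrices. We also prove that no choice of parameter makes TBS uniform.

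**Keywords:** time-periodic eddy current problem; partial observation; iteration methods; preconditioner; edge elements

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, and let $\Omega_0\subset\Omega$ be the observation region. We study the minimization of

$$\frac12\int_0^T\!\!\int_{\Omega_0}|y-y_d|^2\,dx\,dt+\frac\beta2\int_0^T\!\!\int_\Omega|u|^2\,dx\,dt$$

over $T$-periodic states $y$ and controls $u$ satisfying

$$\sigma\,\partial_ty+\operatorname{curl}(\nu\operatorname{curl}y)+\varepsilon y=u\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\partial\Omega .$$

Here $\sigma$ is the conductivity, $\nu$ the reluctivity, and $\varepsilon\ge0$ a regularization parameter. For a target proportional to $e^{i\omega t}$, only the complex amplitudes have to be found.

Let $V\subset H_0(\operatorname{curl};\Omega)$ be the complex lowest-order Nédélec space. Let $R$ denote restriction to $\Omega_0$, and put $V_0=RV$. Both spaces carry their $L^2$ inner products, and we replace $y_d$ by its projection onto $V_0$. Define $A,C:V\to V$ by

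$$(Ay,z)=(\nu\operatorname{curl}y,\operatorname{curl}z),\qquad (Cy,z)=(Ay,z)+((\varepsilon+i\omega\sigma)y,z).$$

The discrete problem is

$$\min\ J(y,u)=\tfrac12\|Ry-y_d\|^2+\tfrac\beta2\|u\|^2\quad\text{subject to}\quad Cy=u. \tag{1}$$

In the edge basis, with $\hat u=-\sqrt\beta\,u$, its optimality system is

$$\begin{bmatrix}M_0&-\sqrt\beta(K-i\omega M_\sigma)\\ \sqrt\beta(K+i\omega M_\sigma)&M\end{bmatrix}\begin{bmatrix}y\\ \hat u\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix}. \tag{2}$$

Here $K$ is the stiffness matrix, including the $\varepsilon$ term, and $f$ is the load vector of $y_d$. The mass matrices $M$, $M_\sigma$ and $M_0$ have the weights $1$, $\sigma$ and $1_{\Omega_0}$.

Most work on (2) assumes $\Omega_0=\Omega$. The Hermitian and skew-Hermitian splitting [2] led to the alternating iterations of [3,4] and to the TBS iteration of Li, Shao and Li [1]. For $\sigma=1$, the main theorem of [1] bounds the TBS spectral radius by

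$$\max_{\lambda\in\operatorname{sp}(M)}\left(\frac{(\alpha-\lambda)^2+\beta\omega^2\lambda^2}{(\alpha+\lambda)^2+\beta\omega^2\lambda^2}\right)^{1/2}<1,\qquad\alpha>0. \tag{3}$$

Parameter-independent bounds for full observation were obtained by Kolmbauer and Langer [5], and by Axelsson and Liang [6], whose preconditioned spectrum lies in $[\frac12,1]$.

Under partial observation $M_0$ is singular, and less is known. The preconditioners of [7,8] for time-periodic problems with different control and observation regions are not shown to be uniform in $\beta$. The estimates of Schiela and Ulbrich [9] also depend on $\beta$. The recent bound of Haaf and Herzog [10], for general observation regions and constrained controls, is of order $\beta^{-1/2}$. Mardal, Nielsen and Nordaas [11] achieve uniformity in $\beta$ for a scalar elliptic equation, using $H^2$-conforming elements and a fourth-order inner problem. For (2), too, mass lumping gives a uniform preconditioner if one accepts solves with a discrete fourth-order matrix.

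Our purpose is to obtain a uniform convergence theorem under partial observation, using standard edge elements and no inner problem of order higher than two. To our knowledge this is the first such result for the eddy current problem. The difficulty specific to this problem is that the state equation does not smooth gradient fields, so the states have no $H^2$ bound. We assume the following.

- **(H1)** $\Omega$ is a bounded Lipschitz polytope with a shape-regular simplicial mesh. The coefficients $\nu,\sigma\in L^\infty(\Omega)$ have positive lower bounds.
- **(H2)** There is an open convex polytope $D\subset\Omega$, resolved by the mesh, on which $\nu$ is Lipschitz and the mesh is quasi-uniform with maximal diameter $h$.
- **(H3)** Either $\Omega_0$ is a simply connected Lipschitz polytope, resolved by the mesh, with $\overline{\Omega}_0\subset D$, or $\Omega_0=D=\Omega$.
- **(H4)** $0<\beta\le1$, $\omega\ge0$, $\varepsilon\ge0$, and $\tau:=\varepsilon+\omega\sigma_{\min}>0$.

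For convex $\Omega$ one may take $D=\Omega$. Unlike (3), our theorem uses the finite element structure, and its constants are not explicit. For $\Omega_0=\Omega$ it does not improve on [6].

The construction draws on several known ideas. The optimal cost is a $K$-functional, and we replace it by an equivalent computable quantity, in the spirit of [12]. Comparison through a stable extension is the principle of fictitious domain methods [13]. Our auxiliary field resembles the one in total generalized variation [14], and the discrete regular decomposition follows [15].

Section 2 presents the iteration and its convergence theorem. Section 3 gives the preconditioner, Section 4 compares the result with TBS, and Section 5 concludes.

## 2. OSS Iteration Method

Norms and inner products are taken over the domain of their arguments. No subscript means $L^2$, and the subscript $k$ means $H^k$. The elementwise $H^1$ seminorm is $|\cdot|_{1,h}$. For $d=2$, curls and cross products of vector fields are scalars. The formal adjoint of $\operatorname{curl}$ is $\operatorname{curl}^*$. Constants hidden in $\lesssim$ depend only on $\Omega$, $D$, $\Omega_0$, $\nu$, $\sigma_{\max}/\sigma_{\min}$, and the shape-regularity and quasi-uniformity constants.

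With $\xi=(y_d-Ry)/\beta$, the optimality conditions of (1) read $C^*u=R^*\xi$ and $Cy=u$. Hence (2) is equivalent to

$$S\xi=y_d,\qquad S=\beta I+R(C^*C)^{-1}R^*, \tag{4}$$

a Hermitian positive definite equation on $V_0$. For $\alpha>0$ we use the *observation-space splitting* (OSS)

$$S=(\alpha B)^{-1}-\big((\alpha B)^{-1}-S\big),$$

where $B$ is defined by Algorithm 1 below.

**OSS Iteration Method.** Given $\xi^{(0)}\in V_0$, compute for $k=0,1,2,\dots$

$$C^*u^{(k)}=R^*\xi^{(k)},\qquad Cy^{(k)}=u^{(k)},\qquad \xi^{(k+1)}=\xi^{(k)}+\alpha B\big(y_d-\beta\xi^{(k)}-Ry^{(k)}\big). \tag{5}$$

To define $B$, put

$$\ell=\max\{h,\beta^{1/4}\},$$

so that $\ell\lesssim1$. Let $W$ be the space of continuous piecewise linear fields on $\Omega_0$, without boundary conditions, with one component if $d=2$ and three if $d=3$. Let $\eta$ be the piecewise linear nodal interpolant of $\min\{1,\operatorname{dist}(x,\partial\Omega_0)/\ell\}$ on $\Omega_0$. Then $0\le\eta\le1$, $|\nabla\eta|\lesssim\ell^{-1}$, $\eta=0$ on $\partial\Omega_0$, and $\eta=1$ at distance at least $2\ell$ from $\partial\Omega_0$. Set

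$$a(b,c)=(\eta b,c)+\ell^2(b,c)_1,\qquad b,c\in W.$$

---

**Algorithm 1** Computation of $Bv$ for $v\in V_0$.

1. Find $b\in W$ with $a(b,c)=(\eta\operatorname{curl}v,c)$ for all $c\in W$.
2. Find $w\in V_0$ such that, for all $z\in V_0$,
$$(\beta^{-1}+\tau^2)(w,z)+\ell^{-2}(\operatorname{curl}w,\operatorname{curl}z)=\beta^{-1}(v,z)+\ell^{-2}(b,\operatorname{curl}z).$$
3. Find $p\in W$ with $a(p,c)=(b,c)_1+\ell^{-2}(b-\operatorname{curl}w,c)$ for all $c\in W$.
4. Find $Bv\in V_0$ with $(Bv,z)=\beta^{-1}(v-w,z)+(\eta p,\operatorname{curl}z)$ for all $z\in V_0$.

---

All four matrices are sparse, real and symmetric positive definite. Steps 1 and 3 decouple into scalar reaction–diffusion problems. Step 2 is an edge element problem with constant coefficients, and Step 4 is a mass solve.

Step 2 minimizes over $w$ the functional

$$\Phi(v;w,b)=\beta^{-1}\|v-w\|^2+\tau^2\|w\|^2+\ell^{-2}\|\operatorname{curl}w-b\|^2+\|b\|_1^2 .$$

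Testing Step 2 with $z=w$ shows that the minimum equals

$$\beta^{-1}(v-w,v)+\ell^{-2}(b-\operatorname{curl}w,b)+\|b\|_1^2.$$

By Steps 3 and 1, the last two terms add up to $a(p,b)=(\eta p,\operatorname{curl}v)$. Therefore

$$(Bv,v)=\min_{w\in V_0}\Phi(v;w,b),\qquad b\text{ as in Step 1}. \tag{6}$$

Since $\tau>0$, the operator $B$ is Hermitian positive definite.

The iteration operator of (5) is $L(\alpha)=I-\alpha BS$. We write $\|\xi\|_S^2=(S\xi,\xi)$.

**Theorem 1 (Uniform convergence).** *Assume (H1)–(H4). There are constants $0<c_1\le c_2$, independent of $h$, $\beta$, $\omega$ and $\varepsilon$, such that*

$$c_1(S^{-1}v,v)\le(Bv,v)\le c_2(S^{-1}v,v)\qquad\text{for all }v\in V_0. \tag{7}$$

*Consequently $\operatorname{sp}(BS)\subset[c_1,c_2]$, and for $0<\alpha<2/c_2$,*

$$\rho(L(\alpha))=\|L(\alpha)\|_S\le q(\alpha):=\max\{|1-\alpha c_1|,\,|1-\alpha c_2|\}<1 .$$

*If $(y_*,u_*)$ solves (1) and $\xi^{(0)}=0$, then*

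$$\|(y_d-\beta\xi^{(k)})-Ry_*\|^2+\beta\|u^{(k)}-u_*\|^2\le2\,q(\alpha)^{2k}J(y_*,u_*). \tag{8}$$

The proof uses inverse inequalities on $D$, Stein's extension operator [21], Scott–Zhang interpolation [22], and the following known facts. Let $V_D\subset V$ be the edge element subspace of $H_0(\operatorname{curl};D)$, extended by zero.

**(F1)** Let $I_h$ be the canonical edge interpolant. Let $J_h$ be the Raviart–Thomas interpolant if $d=3$, and the elementwise mean if $d=2$. If $z\in H(\operatorname{curl})$ and $z$, $\operatorname{curl}z$, $g$ are elementwise in $H^1$, then $\operatorname{curl}I_hz=J_h\operatorname{curl}z$ and, on unions of elements of $D$,

$$\|z-I_hz\|\lesssim h|z|_{1,h}+h^2|\operatorname{curl}z|_{1,h},\qquad\|g-J_hg\|\lesssim h|g|_{1,h}.$$

These are the scaled reference element estimates; see [16, Chapter 5].

**(F2)** There is a uniformly $L^2$-bounded projection $\Pi:L^2(D)^d\to V_D$ that maps $\nabla H_0^1(D)$ into itself [17]. The discrete Poincaré inequality $\operatorname{dist}(y,\ker A)\lesssim\|\operatorname{curl}y\|$ holds on $V$ [17,18].

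**(F3)** For $d=3$, the space $H(\operatorname{curl};D)\cap H_0(\operatorname{div};D)$ embeds continuously in $H^1(D)^3$, because $D$ is convex [19].

**(F4)** On a bounded Lipschitz domain $G$ there are linear operators $P_1,P_2$, bounded from $H^k$ to $H^{k+1}$ for $k=0,1$, and $P_3$, bounded from $L^2$ to $H^2$, such that $w=\nabla P_1w+P_2\operatorname{curl}w+P_3w$ for all $w\in H(\operatorname{curl};G)$ [20, Section 4].

Suppose that $G$ is simply connected, and let $w'$ be the component of $w$ orthogonal to $\nabla H^1(G)$. Then $\|w'\|\le\|w\|$, and the Friedrichs inequality gives $\|w'\|\lesssim\|\operatorname{curl}w\|$. Applying (F4) to $w'$ and putting $z=w'-\nabla P_1w'$ and $s=P_3w'$, we obtain

$$w=\nabla\phi+z,\qquad z=P_2\operatorname{curl}w+s,\qquad\|z\|\lesssim\|w\|,\qquad\|z\|_1+\|s\|_2\lesssim\|\operatorname{curl}w\|. \tag{9}$$

We now prove four lemmas.

**Lemma 1.** *For $y\in V$ and $v\in V_0$,*

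$$\|Cy\|\lesssim\|Ay\|+\tau\|y\|\lesssim\|Cy\|, \tag{10}$$

$$(S^{-1}v,v)=\min_{y\in V}\big\{\beta^{-1}\|v-Ry\|^2+\|Cy\|^2\big\}. \tag{11}$$

**Proof.** Adding the real and imaginary parts of $(Cy,y)$ gives $\tau\|y\|\le\sqrt2\,\|Cy\|$. Also $\|(C-A)y\|\le(\sigma_{\max}/\sigma_{\min})\tau\|y\|$. These two bounds give (10).

Put $\xi=S^{-1}v$ and $y=(C^*C)^{-1}R^*\xi$. Then $v-Ry=\beta\xi$, so $y$ satisfies the normal equation of (11). The value at $y$ is $(S\xi,\xi)$. $\square$

**Lemma 2.** *For $c\in W$ we have $\|c\|^2+\ell^2\|c\|_1^2\lesssim a(c,c)$.*

**Proof.** Let $\Sigma=\{x\in\Omega_0:\operatorname{dist}(x,\partial\Omega_0)<2\ell\}$. Because $\Omega_0$ is Lipschitz, there are constants $\ell_0,\Lambda>0$ and finitely many boundary charts, with unit vectors $e_j$, that have the following property for $\ell\le\ell_0$. The charts cover $\Sigma$, and for $x\in\Sigma$ in chart $j$, the segment from $x$ to $x+\Lambda\ell e_j$ lies in $\Omega_0$ and ends outside $\Sigma$. Integration along these segments gives

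$$\|c\|_{L^2(\Sigma)}^2\lesssim\|c\|^2_{L^2(\Omega_0\setminus\Sigma)}+\ell^2\|\nabla c\|^2.$$

Since $\eta=1$ outside $\Sigma$, the claim follows. For $\ell>\ell_0$ it is immediate. $\square$

The next lemma shows that the curl of a discrete state is regular on $\Omega_0$, although the state itself need not be.

**Lemma 3.** *For every $y\in V$ there is $b_0\in W$ with*

$$h^{-1}\|\operatorname{curl}Ry-b_0\|+\|b_0\|_1\lesssim\|Ay\|.$$

**Proof.** *Step 1.* We find $y'\in V_D$ such that $\operatorname{curl}y'=\operatorname{curl}y$ on $\Omega_0$ and

$$|(\nu\operatorname{curl}y',\operatorname{curl}\chi)|\lesssim\|Ay\|\,\|\chi\|\qquad(\chi\in V_D). \tag{12}$$

If $D=\Omega$, take $y'=y$. Otherwise $\overline\Omega_0\subset D$. Put $g=\operatorname{curl}y$. Since $Ay\perp\ker A$, (F2) gives $\|g\|^2\lesssim(Ay,y)\lesssim\|Ay\|\|g\|$. By (9) on $D$, there is $z\in H^1(D)^d$ with $\operatorname{curl}z=g$ and $\|z\|_1\lesssim\|g\|\lesssim\|Ay\|$.

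Fix a real $\zeta\in C_c^\infty(D)$ equal to $1$ on $\Omega_0$, and set $y'=I_h(\zeta z)$. Since $g$ is elementwise constant, $\operatorname{curl}y'=g$ on $\Omega_0$. For the same reason, $\operatorname{curl}(\zeta z)=\zeta g+\nabla\zeta\times z$ satisfies $|\operatorname{curl}(\zeta z)|_{1,h}\lesssim\|g\|$. The product rule and (F1) give

$$\begin{aligned}(\nu\operatorname{curl}y',\operatorname{curl}\chi)={}&(\nu(J_h-I)\operatorname{curl}(\zeta z),\operatorname{curl}\chi)+(\nu\nabla\zeta\times z,\operatorname{curl}\chi)-(\nu g,\nabla\zeta\times\chi)\\&+(\nu g,(I-J_h)\operatorname{curl}(\zeta\chi))+(Ay,I_h(\zeta\chi)).\end{aligned}$$

The first term is $\lesssim h\|g\|\|\operatorname{curl}\chi\|\lesssim\|g\|\|\chi\|$. The second has the same bound after integration by parts, and the third has it directly. Since $\operatorname{curl}\chi$ is elementwise constant,

$$|\zeta\chi|_{1,h}+|\operatorname{curl}(\zeta\chi)|_{1,h}\lesssim h^{-1}\|\chi\|.$$

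By (F1), the last two terms are therefore $\lesssim\|Ay\|\|\chi\|$. This proves (12).

*Step 2.* By (12) and (F2), the functional $\chi\mapsto(\nu\operatorname{curl}y',\operatorname{curl}\Pi\chi)$ equals $(F,\chi)$ for some $F\in L^2(D)^d$ with $\|F\|\lesssim\|Ay\|$. It vanishes on $\nabla H_0^1(D)$, which is the kernel of $\operatorname{curl}$ in $H_0(\operatorname{curl};D)$. Hence there is $\tilde g\in\operatorname{curl}H_0(\operatorname{curl};D)$ with

$$\operatorname{curl}^*(\nu\tilde g)=F,\qquad\|\tilde g\|\lesssim\|F\|.$$

Since $\nu$ is Lipschitz on $D$, we get $\|\operatorname{curl}^*\tilde g\|\lesssim\|F\|$. It follows that $\|\tilde g\|_1\lesssim\|Ay\|$. For $d=2$ this is immediate. For $d=3$ it follows from (F3), because $\tilde g$ is divergence-free with zero normal trace.

Since $\Pi$ fixes $V_D$, the field $\operatorname{curl}y'$ is the $\nu$-orthogonal projection of $\tilde g$ onto $\operatorname{curl}V_D$. Exactness of the discrete de Rham sequence on $D$ gives $J_h\tilde g\in\operatorname{curl}V_D$. Thus

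$$\|\tilde g-\operatorname{curl}y'\|\lesssim\|\tilde g-J_h\tilde g\|\lesssim h\|Ay\|.$$

Take for $b_0$ the Scott–Zhang interpolant of $\tilde g|_{\Omega_0}$. $\square$

The main step is an extension that is stable in $L^2$ and also preserves the approximate smoothness of the curl.

**Lemma 4.** *Suppose $\overline\Omega_0\subset D$. Let $w\in V_0$, $b\in W$ and $N=\ell^{-1}\|\operatorname{curl}w-b\|+\|b\|_1$. There are $\tilde w\in V_D$ and a compactly supported field $\tilde b\in H^1(D)$ such that*

$$R\tilde w=w,\qquad\|\tilde w\|\lesssim\|w\|,\qquad\ell^{-1}\|\operatorname{curl}\tilde w-\tilde b\|+\|\tilde b\|_1\lesssim N. \tag{13}$$

**Proof.** Apply (9) on $\Omega_0$ and split $z=z_1+z_2$, where

$$z_1=P_2(\operatorname{curl}w-b),\qquad z_2=P_2b+s.$$

Since $\|\operatorname{curl}w\|\lesssim N$, we have $\|z_1\|_1\lesssim\ell N$ and $\|z_2\|_2\lesssim N$.

The field $\operatorname{curl}z=\operatorname{curl}w$ is elementwise constant, so (F1) and (9) give

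$$\|I_hz\|\lesssim\|z\|+h\|\operatorname{curl}w\|\lesssim\|w\|.$$

The potential $\phi$ lies in $H^1(\Omega_0)$ and is elementwise in $H^2$, hence continuous. Interpolating (9) gives

$$w=I_hz+\nabla\phi_h,\qquad\|\nabla\phi_h\|\lesssim\|w\|,$$

where $\phi_h$ is continuous and piecewise linear. We normalize $\phi_h$ to have mean zero.

Let $E$ be Stein's extension followed by multiplication by a fixed cutoff in $C_c^\infty(D)$ that equals $1$ on $\Omega_0$. It is bounded on $H^k$ for $k=0,1,2$. Put $Z_j=Ez_j$ and $Z=Z_1+Z_2=Ez$. Let $Z^\flat$ be the convolution of $Z$ with an even mollifier of radius $c_0h$. The fixed number $c_0$ is chosen so small that $Z^\flat$ has compact support in $D$.

An even mollifier reproduces affine functions. Estimating $Z_1$ and $Z_2$ separately and using $h\le\ell$, we obtain

$$h^{-1}\|Z-Z^\flat\|+|Z-Z^\flat|_1+h|Z^\flat|_2\lesssim\|Z_1\|_1+h\|Z_2\|_2\lesssim\ell N. \tag{14}$$

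Estimating $Z$ as a whole, we obtain

$$\|I_hZ^\flat\|\lesssim\|Z^\flat\|+h|Z^\flat|_1+h^2|Z^\flat|_2\lesssim\|Z\|\lesssim\|w\|.$$

Let $e=I_h(z-Z^\flat)$ on $\Omega_0$. The bounds above give $\|e\|\lesssim\|w\|$. Since $|\operatorname{curl}z|_{1,h}=0$, (F1) and (14) also give $\|e\|\lesssim h\ell N$. Extend $e$ to $\tilde e\in V_D$ by setting the coefficients of all edges not contained in $\overline\Omega_0$ to zero. Then

$$\|\tilde e\|\lesssim\|e\|\lesssim\|w\|,\qquad\|\operatorname{curl}\tilde e\|\lesssim h^{-1}\|e\|\lesssim\ell N.$$

Let $\tilde\phi_h\in H_0^1(D)$ be the Scott–Zhang interpolant of $E\phi_h$, with the averaging faces of vertices in $\overline\Omega_0$ chosen in $\overline\Omega_0$. Then $\tilde\phi_h=\phi_h$ on $\Omega_0$, and $\|\nabla\tilde\phi_h\|\lesssim\|\phi_h\|_1\lesssim\|w\|$.

Define

$$\tilde w=I_hZ^\flat+\tilde e+\nabla\tilde\phi_h,\qquad\tilde b=\operatorname{curl}Z_2 .$$

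Then $R\tilde w=w$, $\|\tilde w\|\lesssim\|w\|$ and $\|\tilde b\|_1\lesssim N$. Finally,

$$\operatorname{curl}\tilde w-\tilde b=(J_h-I)\operatorname{curl}Z^\flat+\operatorname{curl}(Z^\flat-Z)+\operatorname{curl}Z_1+\operatorname{curl}\tilde e .$$

By (F1), (14) and the bound on $\tilde e$, each term has norm $\lesssim\ell N$. $\square$

**Proof of Theorem 1.** Fix $v\in V_0$, and let $b$ and $w$ be given by Algorithm 1.

*Upper bound in (7).* Put $\mu^2=(S^{-1}v,v)$, and let $y$ be the minimizer in (11). Set $w_0=Ry$ and $r=v-w_0$. Lemmas 1 and 3 provide $b_0\in W$ with

$$\|r\|\le\sqrt\beta\,\mu\le\ell^2\mu,\qquad\tau\|w_0\|+\ell^{-1}\|\operatorname{curl}w_0-b_0\|+\|b_0\|_1\lesssim\mu .$$

For $c\in W$, the field $\eta c$ vanishes on $\partial\Omega_0$. Step 1 of the algorithm and integration by parts therefore give

$$a(b-b_0,c)=(r,\operatorname{curl}^*(\eta c))+(\eta(\operatorname{curl}w_0-b_0),c)-\ell^2(b_0,c)_1 .$$

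Since $|\nabla\eta|\lesssim\ell^{-1}$, the right side has modulus $\lesssim\ell\mu(\|c\|+\ell\|c\|_1)$. Taking $c=b-b_0$ and applying Lemma 2 yields

$$\|b-b_0\|+\ell\|b-b_0\|_1\lesssim\ell\mu.$$

Thus $\|b\|_1\lesssim\mu$ and $\|\operatorname{curl}w_0-b\|\lesssim\ell\mu$. By (6), $(Bv,v)\le\Phi(v;w_0,b)\lesssim\mu^2$.

*Lower bound in (7).* If $\overline\Omega_0\subset D$, take $\tilde w,\tilde b$ from Lemma 4. If $\Omega_0=\Omega$, take $\tilde w=w$ and $\tilde b=b$. In both cases (13) holds. Define

$$y=(I+\sqrt\beta\,C)^{-1}\tilde w,\qquad e=\tilde w-y=\sqrt\beta\,Cy,\qquad X^2=\|e\|^2+\sqrt\beta\,\|\operatorname{curl}e\|^2 .$$

Then $(I+\sqrt\beta\,C)e=\sqrt\beta\,C\tilde w$. Testing with $e$ and taking real parts gives $X^2\lesssim\sqrt\beta\,|(C\tilde w,e)|$. With all integrals taken over $D$,

$$(C\tilde w,e)=(\nu(\operatorname{curl}\tilde w-\tilde b),\operatorname{curl}e)+(\operatorname{curl}^*(\nu\tilde b),e)+((\varepsilon+i\omega\sigma)\tilde w,e).$$

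No boundary term appears, because either $\tilde b$ has compact support or $e\in H_0(\operatorname{curl};D)$. The inverse inequality and the definition of $X$ give

$$\|\operatorname{curl}e\|_{L^2(D)}\lesssim\min\{h^{-1},\beta^{-1/4}\}X=\ell^{-1}X.$$

By (13), $|(C\tilde w,e)|\lesssim(N+\tau\|w\|)X$. Hence

$$\|Cy\|=\beta^{-1/2}\|e\|\lesssim N+\tau\|w\|.$$

Since $v-Ry=v-w+Re$, inserting this $y$ in (11) gives $(S^{-1}v,v)\lesssim\Phi(v;w,b)=(Bv,v)$.

*Convergence.* The operator $BS$ is self-adjoint in the $S$ inner product. Its Rayleigh quotient at $\xi$ is $(Bv,v)/(S^{-1}v,v)$ with $v=S\xi$. This gives the claims on the spectrum and on $L(\alpha)$. For $\xi_*=S^{-1}y_d$, the left side of (8) equals $\beta\|\xi^{(k)}-\xi_*\|_S^2$, while $\beta\|\xi_*\|_S^2=2J(y_*,u_*)$. This proves (8). $\square$

**Remark 1.** Simple connectedness of $\Omega_0$ is used only for the last estimate in (9). For any connected Lipschitz $\Omega_0$ we still have $\|s\|_2\lesssim\|w\|$ and $h\|z\|_1\lesssim\|w\|$, so Lemma 4 holds with $N+\|w\|$ in place of $N$. Theorem 1 then holds with $c_1\min\{1,\tau^2\}$ in place of $c_1$.

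We next choose the parameter. The constants $c_1$ and $c_2$ need not be known.

**Theorem 2 (Choice of parameter).** *Assume (H1)–(H4) and put $\kappa=c_2/c_1$. The parameter minimizing $\rho(L(\alpha))$ is*

$$\alpha^*=\frac{2}{\lambda_{\min}(BS)+\lambda_{\max}(BS)},\qquad\text{and}\qquad\rho(L(\alpha^*))\le\frac{\kappa-1}{\kappa+1}.$$

*The same bound on the error reduction in $\|\cdot\|_S$ holds at each step for*

$$\alpha_k=\frac{(Br_k,r_k)}{(SBr_k,Br_k)},\qquad r_k=y_d-S\xi^{(k)}.$$

*With conjugate gradient acceleration, $k$ steps multiply this error by at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^k$.*

**Proof.** The maximum of $|1-\alpha\lambda|$ over $\operatorname{sp}(BS)$ is smallest when its values at the two extreme eigenvalues balance. This gives $\alpha^*$ and the bound. The number $\alpha_k$ minimizes the next error in $\|\cdot\|_S$, so it does at least as well as $\alpha^*$. The last claim is the standard conjugate gradient estimate [23] for a spectrum in $[c_1,c_2]$. $\square$

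## 3. OSS Preconditioner

Iteration (5) solves the complex state and adjoint equations. To avoid these solves, we keep $y$ as an unknown and write (4) as the Hermitian system

$$\mathcal A\begin{bmatrix}y\\ \xi\end{bmatrix}=\begin{bmatrix}0\\-y_d\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}C^*C&-R^*\\-R&-\beta I\end{bmatrix}. \tag{15}$$

The control is $u=Cy$. Applying $\mathcal A$ requires only sparse products and mass solves. The OSS preconditioner is

$$\mathcal P=\operatorname{diag}\big((A+\tau I)^2,\ B^{-1}\big).$$

---

**Algorithm 2** Solution of $\mathcal P(z_1,z_2)=(r_1,r_2)$.

1. Solve $(A+\tau I)t=r_1$.
2. Solve $(A+\tau I)z_1=t$.
3. Compute $z_2=Br_2$ by Algorithm 1.

---

Steps 1 and 2 use the real symmetric positive definite matrix $K+\omega\sigma_{\min}M$. Apart from mass solves, one application thus costs three edge element solves and two componentwise reaction–diffusion solves.

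**Theorem 3.** *Assume (H1)–(H4). There are $0<c_3\le c_4$, independent of $h$, $\beta$, $\omega$ and $\varepsilon$, such that*

$$\operatorname{sp}(\mathcal P^{-1}\mathcal A)\subset[-c_4,-c_3]\cup[c_3,c_4].$$

*With exact inner solves, the residuals of preconditioned MINRES for (15) satisfy*

$$\|r_{2k}\|_{\mathcal P^{-1}}\le2\Big(\frac{c_4-c_3}{c_4+c_3}\Big)^k\|r_0\|_{\mathcal P^{-1}}.$$

**Proof.** We begin with the classical computation for the exact Schur complement preconditioner $\mathcal P_0=\operatorname{diag}(C^*C,S)$; compare [24]. With $Y=S^{-1/2}R(C^*C)^{-1/2}$ we have $YY^*=I-\beta S^{-1}$, and

$$\mathcal P_0^{-1/2}\mathcal A\mathcal P_0^{-1/2}=\begin{bmatrix}I&-Y^*\\-Y&YY^*-I\end{bmatrix}.$$

By a singular value decomposition of $Y$, each eigenvalue is $1$ or a root of $\lambda^2-t^2\lambda-1$ with $0\le t\le1$. Its modulus therefore lies between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$.

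Since $A$ is positive semidefinite, $\|(A+\tau I)y\|$ is equivalent to $\|Ay\|+\tau\|y\|$. Thus (10) and (7) give $\gamma_1\mathcal P\le\mathcal P_0\le\gamma_2\mathcal P$ with uniform constants $\gamma_1,\gamma_2>0$. The squared singular values of $\mathcal P_0^{1/2}\mathcal P^{-1/2}$ lie in $[\gamma_1,\gamma_2]$. The spectral inclusion follows with

$$c_3=\gamma_1\frac{\sqrt5-1}2,\qquad c_4=\gamma_2\frac{\sqrt5+1}2.$$

The residual estimate is the standard MINRES bound [23]. $\square$

## 4. Comparison with the TBS Iteration

We show that a sharper analysis of TBS could not give the uniformity of Theorem 1. Let $\sigma=1$. The splitting of [1], applied to (2), has the two terms

$$B_1=\begin{bmatrix}M_0&i\sqrt\beta\,\omega M\\ i\sqrt\beta\,\omega M&M\end{bmatrix},\qquad B_2=\begin{bmatrix}0&-\sqrt\beta K\\ \sqrt\beta K&0\end{bmatrix}.$$

Its iteration matrix is similar to $U_1U_2$, where $U_j=(\alpha I-B_j)(\alpha I+B_j)^{-1}$. Write $\rho_{\rm TBS}(\alpha)$ for its spectral radius.

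**Proposition 1.**

1. *If $\Omega_0=\Omega$ and $\theta=\sqrt{1+\beta\omega^2}$, then $\rho_{\rm TBS}(\alpha)^2\ge(\theta-1)/(\theta+1)$ for every $\alpha>0$.*
2. *If $\overline\Omega_0\subset\Omega$, $\varepsilon=0$, and the mesh and $\omega>0$ are fixed, then $\inf_{\alpha>0}\rho_{\rm TBS}(\alpha)\to1$ as $\beta\to0$.*

**Proof.** We use Euclidean norms. The Hermitian part of $B_1$ is positive semidefinite, and $B_2$ is skew-Hermitian. Hence $\|U_1\|\le1$, $U_2$ is unitary, and $\|(\alpha I+B_j)^{-1}\|\le1/\alpha$.

In case 1, the eigenvalues of $U_1$ have squared moduli

$$\frac{\alpha^2+\theta^2\lambda^2-2\alpha\lambda}{\alpha^2+\theta^2\lambda^2+2\alpha\lambda}\ge\frac{\theta-1}{\theta+1},\qquad\lambda\in\operatorname{sp}(M).$$

The claim follows from $|\det(U_1U_2)|=|\det U_1|$.

In case 2, both $M_0$ and $K$ are singular. Take any sequence of pairs $(\alpha,\beta)$ with $\beta\to0$. Along a subsequence, $\alpha\to\alpha_\infty\in[0,\infty]$ and $U_1U_2\to U$.

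If $\alpha_\infty>0$, choose $x=(y,0)\ne0$ with $M_0y=0$. Then $\|U_jx-x\|\le2\|B_jx\|/\alpha\to0$, so $Ux=x$.

If $\alpha_\infty=0$, choose $x=(0,u)\ne0$ with $Ku=0$, so that $U_2x=x$. For $x'=(0,M^{-1}u)$ we have $(\alpha I+B_1)x'=x+o(1)$. Hence $U_1x+x=2\alpha(\alpha I+B_1)^{-1}x\to0$, and $Ux=-x$.

In both cases $\rho(U)=1$. Continuity of the spectral radius completes the proof. $\square$

The best TBS factor therefore tends to one as $\beta\omega^2\to\infty$ in case 1, and as $\beta\to0$ in case 2. Under (H1)–(H4), the OSS factor stays at most $(\kappa-1)/(\kappa+1)$ in both limits.

## 5. Conclusions

We have extended the convergence theory for the system of [1] from full observation to interior observation. Under (H1)–(H4), the OSS iteration and OSS-preconditioned MINRES converge at rates independent of $h$, $\beta$, $\omega$ and $\varepsilon$. The latter needs only real symmetric positive definite solves of order at most two. The analysis assumes exact inner solves, and we report no numerical experiments. It does not cover non-conducting regions, or proper observation subdomains that touch $\partial\Omega$.

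## References

1. Li, Y.-R.; Shao, X.-H.; Li, S.-Y. New preconditioned iteration method solving the special linear system from the PDE-constrained optimal control problem. *Mathematics* **2021**, 9.
2. Bai, Z.-Z.; Golub, G.H.; Ng, M.K. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.* **2003**, 24, 603–626.
3. Zheng, Z.; Zhang, G.-F.; Zhu, M.-Z. A block alternating splitting iteration method for a class of block two-by-two complex linear systems. *J. Comput. Appl. Math.* **2015**, 288, 203–214.
4. Salkuyeh, D.K. A new iterative method for solving a class of two-by-two block complex linear systems. arXiv:2011.06818.
5. Kolmbauer, M.; Langer, U. A robust preconditioned MinRes solver for distributed time-periodic eddy current optimal control problems. *SIAM J. Sci. Comput.* **2012**, 34, B785–B809.
6. Axelsson, O.; Liang, Z.-Z. A note on preconditioning methods for time-periodic eddy current optimal control problems. *J. Comput. Appl. Math.* **2019**, 352, 262–277.
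7. Kollmann, M.; Kolmbauer, M. A preconditioned MinRes solver for time-periodic parabolic optimal control problems. *Numer. Linear Algebra Appl.* **2013**, 20, 761–784.
8. Kolmbauer, M.; Langer, U. Efficient solvers for some classes of time-periodic eddy current optimal control problems. DK-Report 2012-12, Johannes Kepler University Linz, 2012.
9. Schiela, A.; Ulbrich, S. Operator preconditioning for a class of inequality constrained optimal control problems. *SIAM J. Optim.* **2014**, 24, 435–466.
10. Haaf, N.; Herzog, R. Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678.
11. Mardal, K.-A.; Nielsen, B.F.; Nordaas, M. Robust preconditioners for PDE-constrained optimization with limited observations. *BIT* **2017**, 57, 405–431.
12. Johnen, H.; Scherer, K. On the equivalence of the K-functional and moduli of continuity and some applications. *Lecture Notes in Math.* **1977**, 571, 119–140.
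13. Nepomnyaschikh, S.V. Mesh theorems on traces, normalizations of function traces and their inversion. *Soviet J. Numer. Anal. Math. Modelling* **1991**, 6, 223–242.
14. Bredies, K.; Kunisch, K.; Pock, T. Total generalized variation. *SIAM J. Imaging Sci.* **2010**, 3, 492–526.
15. Hiptmair, R.; Xu, J. Nodal auxiliary space preconditioning in H(curl) and H(div) spaces. *SIAM J. Numer. Anal.* **2007**, 45, 2483–2509.
16. Monk, P. *Finite Element Methods for Maxwell's Equations*; Oxford University Press, 2003.
17. Christiansen, S.H.; Winther, R. Smoothed projections in finite element exterior calculus. *Math. Comp.* **2008**, 77, 813–829.
18. Arnold, D.N.; Falk, R.S.; Winther, R. Finite element exterior calculus: from Hodge theory to numerical stability. *Bull. Amer. Math. Soc.* **2010**, 47, 281–354.
19. Amrouche, C.; Bernardi, C.; Dauge, M.; Girault, V. Vector potentials in three-dimensional non-smooth domains. *Math. Methods Appl. Sci.* **1998**, 21, 823–864.
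20. Costabel, M.; McIntosh, A. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.* **2010**, 265, 297–320.
21. Stein, E.M. *Singular Integrals and Differentiability Properties of Functions*; Princeton University Press, 1970.
22. Scott, L.R.; Zhang, S. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.* **1990**, 54, 483–493.
23. Greenbaum, A. *Iterative Methods for Solving Linear Systems*; SIAM, 1997.
24. Axelsson, O.; Neytcheva, M. Eigenvalue estimates for preconditioned saddle point matrices. *Numer. Linear Algebra Appl.* **2006**, 13, 339–360.
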